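\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Remp}{R_{\mathrm{emp}}}

\title{A Short Proof of the Moment Bound for Uniformly Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High probability bounds for uniformly stable algorithms rest on a moment inequality for sums of weakly dependent functions due to \citet*{BKZ20}. Its original proof is a multiscale argument that loses a factor $\log n$. \citet{NN26a,NN26b} recently removed this factor by two longer arguments. We give a proof of about one page that has no logarithmic loss and yields smaller constants. After symmetrization, we attach a unit vector to each vertex of the discrete cube. Stability makes these vectors almost orthogonal, and the exponential moment that we need is the sum of the squares of their first coordinates. One application of the Cauchy--Schwarz inequality bounds this sum. The only concentration result we use is McDiarmid's inequality, applied to a single summand.
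\end{abstract}

\section{Introduction}

Suppose that a learning algorithm builds a predictor $A_S$ from a sample $S=(Z_1,\ldots,Z_n)$ of independent pairs $Z_i=(X_i,Y_i)$ with a common law $P$. For a loss $\ell$ with values in $[0,L]$, one wants to compare the \emph{risk} with the \emph{empirical risk},
\[
R(A_S)=\E_{(X,Y)\sim P}\,\ell(A_S(X),Y),
\qquad
\Remp(A_S)=\frac1n\sum_{i=1}^n\ell(A_S(X_i),Y_i).
\]
The terms of the last sum are dependent, since each of them involves the whole sample. An approach going back to \citet{RW78} and \citet{DW79} is to limit the influence of any one observation. In the terminology of \citet{BE02}, the algorithm is \emph{uniformly stable} with parameter $\gamma$ if
\begin{equation}\label{eq:stable}
|\ell(A_S(x),y)-\ell(A_{S'}(x),y)|\le\gamma
\end{equation}
for every $(x,y)$ and all samples $S,S'$ that differ in one observation.

We briefly review what is known under this assumption. \citet{BE02} proved that, with probability at least $1-\delta$,
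\[
n|R(A_S)-\Remp(A_S)|\lesssim(n\sqrt n\,\gamma+L\sqrt n)\sqrt{\log(e/\delta)},
\]
which is vacuous once $\gamma$ is of order $L/\sqrt n$. The work of \citet{FV18,FV19} reduced the part of the bound involving $\gamma$ to $n\gamma\log n\log(n/\delta)$. \citet*{BKZ20} then traced the problem to sums of functions $g_i$ of independent variables, where $g_i$ is centered in its $i$-th argument, has conditional mean at most $M$ in absolute value given that argument, and has bounded differences $\beta$ in the others. Their main result (Theorem~4 of their paper) states that, for $p\ge2$,
\begin{equation}\label{eq:bkz}
\Bigl\|\sum_{i=1}^n g_i\Bigr\|_p\le12\sqrt2\,pn\beta\lceil\log_2n\rceil+4M\sqrt{pn}.
\end{equation}
They decompose each $g_i$ along nested dyadic partitions of the indices and treat every block by the McDiarmid and Marcinkiewicz--Zygmund inequalities. The logarithm is the number of partitions, and they asked whether it is needed.

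It is not. \citet{NN26a} obtained
\begin{equation}\label{eq:nn}
\Bigl\|\sum_{i=1}^n g_i\Bigr\|_p\le16pn\beta+M\sqrt{2pn}
\end{equation}
by passing to the discrete cube and counting the fixed points of a random map. Their second proof \citep{NN26b} uses Hoeffding decompositions, a weak type $(1,1)$ estimate and interpolation, and it extends to Hilbert spaces. Both proofs are considerably longer than that of \eqref{eq:bkz}.

The aim of this note is to show that the sharp bound has a shorter proof than the logarithmic one. Apart from the constants, the inequality is not new; the contribution is the argument.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the bound $6pn\beta+3M\sqrt{pn}$ under the hypotheses of \eqref{eq:bkz}. It implies both \eqref{eq:bkz} and \eqref{eq:nn} with their stated constants.
\item The key step is Lemma~\ref{lem:cube}, a variant of the product estimate of \citet{NN26a}, which we prove by a few lines of linear algebra. It assumes neither centering nor boundedness. We can therefore apply it directly to the symmetrized sum, and the functions $g_i$ never have to be decomposed.
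\end{itemize}
Remark~\ref{rem:credit} describes which ideas come from earlier work, and Section~\ref{sec:discussion} compares the proofs.

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $u_+=\max\{u,0\}$ and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The symbol $\lesssim$ hides a universal constant, and all functions are measurable. If $Z=(Z_1,\ldots,Z_n)$ has independent coordinates, then $Z_{-i}$ is $Z$ without its $i$-th coordinate, $Z'$ is an independent copy of $Z$, and $Z^i$ is $Z$ with $Z_i$ replaced by $Z_i'$. A function has \emph{bounded differences} $\beta$ in an argument if changing that argument alone moves its value by at most $\beta$.

For $x,y\in\{-1,1\}^n$, let $d(x,y)$ be the number of coordinates in which they differ, and let $x^i$ be $x$ with its $i$-th sign reversed. The tensor product $\bigotimes_i a_i\in\R^{2^n}$ of vectors $a_1,\ldots,a_n\in\R^2$ lists all products of one coordinate from each $a_i$. Its first coordinate is the product of the first coordinates, and $\langle\bigotimes_i a_i,\bigotimes_i b_i\rangle=\prod_i\langle a_i,b_i\rangle$.

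\subsection{From Exponential Moments to Moments}
We need two standard facts.

\begin{lemma}\label{lem:exp}
For every random variable $Y$ and every $p\ge1$, we have $\|Y_+\|_p\le\frac pe\,(\E e^Y)^{1/p}$.
\end{lemma}
\begin{proof}
Put $u=Y/p$ in $u_+\le e^{u-1}$ and take $L_p$ norms.
\end{proof}

\begin{lemma}[Bounded differences]\label{lem:bd}
Let $F$ be a function of at most $n$ independent variables with bounded differences $\beta>0$ in each of them. Then $\|F-\E F\|_q\le\frac\beta2\sqrt{qn}$ for every $q\ge2$.
\end{lemma}
\begin{proof}
The exponential form of McDiarmid's inequality states that $\E e^{t(F-\E F)}\le e^{t^2n\beta^2/8}$ for all $t\in\R$ (\citealp{McD89}; see also the proof of Theorem~6.2 in \citealp{BLM13}). For $t=\frac2\beta\sqrt{q/n}$ it gives $\E e^{t|F-\E F|}\le2e^{q/2}\le e^q$. Lemma~\ref{lem:exp} now yields $\|F-\E F\|_q\le q/t$.
\end{proof}

\section{Upper Bounds}

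\subsection{The Moment Bound}

\begin{theorem}\label{thm:main}
Let $Z=(Z_1,\ldots,Z_n)$ have independent coordinates with values in $\mathcal Z$. Assume that the functions $g_1,\ldots,g_n:\mathcal Z^n\to\R$ satisfy, for each $i\in[n]$,
\begin{itemize}
\item[(i)] $|\E[g_i(Z)\mid Z_i]|\le M$ almost surely,
\item[(ii)] $\E[g_i(Z)\mid Z_{-i}]=0$ almost surely,
\item[(iii)] $g_i$ has bounded differences $\beta$ in every argument other than the $i$-th.
\end{itemize}
Then, for every $p\ge2$,
\[
\Bigl\|\sum_{i=1}^n g_i(Z)\Bigr\|_p\le6pn\beta+3M\sqrt{pn}.
\]
\end{theorem}

The dependence between the summands is handled by the following deterministic lemma. It helps to keep in mind the independent case $f_i(x)=a_ix_i$. There the average in the lemma equals one, and the vectors in its proof form an orthonormal basis.

\begin{lemma}\label{lem:cube}
Let $f_1,\ldots,f_n:\{-1,1\}^n\to\R$ satisfy $|f_i(x)+f_i(y)|\le\frac{d(x,y)}{2n}$ whenever $x_i\ne y_i$. Then
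\[
N:=\frac1{2^n}\sum_{x\in\{-1,1\}^n}\ \prod_{i=1}^n\frac{e^{f_i(x)}}{\cosh f_i(x)}\ \le\ K:=\frac4{4-e}.
\]
\end{lemma}

\begin{proof}
To each $x$ attach a tensor product of unit vectors of $\R^2$,
\[
v_x=\bigotimes_{i=1}^n\frac{\bigl(e^{f_i(x)/2},\ x_i\,e^{-f_i(x)/2}\bigr)}{\sqrt{2\cosh f_i(x)}},
\]
and let $c_x$ be its first coordinate. Then $N=\sum_xc_x^2$.

Let $d(x,y)=k$. The inner product $\langle v_x,v_y\rangle$ is a product of $n$ factors, each at most one in absolute value. If $x_i\ne y_i$, write $s=f_i(x)$ and $t=f_i(y)$. Since $\cosh s\cosh t=\cosh^2\frac{s+t}2+\sinh^2\frac{s-t}2$, the absolute value of the $i$-th factor is
\[
\frac{|\sinh\frac{s+t}2|}{\sqrt{\cosh s\cosh t}}\le\Bigl|\tanh\frac{s+t}2\Bigr|\le\frac{|s+t|}2\le\frac k{4n}.
\]
There are $k$ such indices $i$. Using $\binom nk\le(en/k)^k$, we obtain for every $x$
\begin{equation}\label{eq:rows}
\sum_y|\langle v_x,v_y\rangle|\le1+\sum_{k=1}^n\binom nk\Bigl(\frac k{4n}\Bigr)^k\le\sum_{k=0}^\infty\Bigl(\frac e4\Bigr)^k=K.
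\end{equation}
Finally, $N$ is the first coordinate of the vector $\sum_xc_xv_x$, so its square is at most the squared length of this vector:
\begin{equation}\label{eq:bessel}
N^2\le\sum_{x,y}c_xc_y\langle v_x,v_y\rangle\le\sum_{x,y}\frac{c_x^2+c_y^2}2\,|\langle v_x,v_y\rangle|\le KN.
\end{equation}
Hence $N\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By continuity we may assume that $\beta>0$. Set
\[
h_i=g_i(Z)-g_i(Z^i),\qquad T=\sum_{i=1}^nh_i,\qquad V=\sum_{i=1}^nh_i^2 .
\]
By (ii), $\sum_ig_i(Z)=\E[T\mid Z]$. By Jensen's inequality it is thus enough to bound $\|T\|_p$.

Fix $Z$ and $Z'$. For $x\in\{-1,1\}^n$, let $Z(x)$ have $j$-th coordinate $Z_j$ if $x_j=1$ and $Z_j'$ otherwise, and put $h_i(x)=g_i(Z(x))-g_i(Z(x^i))$. If $x_i\ne y_i$, then $x$ and $y^i$ agree in coordinate $i$, and so do $y$ and $x^i$. Therefore, by (iii),
\[
|h_i(x)+h_i(y)|\le|g_i(Z(x))-g_i(Z(y^i))|+|g_i(Z(y))-g_i(Z(x^i))|\le2\beta\,d(x,y).
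\]
For $0<\lambda\le1/(4n\beta)$, Lemma~\ref{lem:cube} thus applies to $\lambda h_i(\cdot)$ and to $-\lambda h_i(\cdot)$. As $\cosh u\le e^{u^2/2}$, adding the two conclusions gives
\[
\frac1{2^n}\sum_x\exp\Bigl(\lambda\Bigl|\sum_ih_i(x)\Bigr|-\frac{\lambda^2}2\sum_ih_i(x)^2\Bigr)\le2K<e^2.
\]
Now take the expectation over $Z$ and $Z'$. Swapping some of the pairs $Z_j,Z_j'$ preserves their joint law, so for each $x$ the vector $(h_i(x))_{i\in[n]}$ is distributed as $(h_i)_{i\in[n]}$. Consequently,
\begin{equation}\label{eq:selfnorm}
\E\exp\bigl(\lambda|T|-\lambda^2V/2\bigr)\le e^2.
\end{equation}
Lemma~\ref{lem:exp} and $p\ge2$ give $\|(\lambda|T|-\lambda^2V/2)_+\|_p\le p$, whence
\begin{equation}\label{eq:moment}
\lambda\|T\|_p\le p+\frac{\lambda^2}2\|V\|_p .
\end{equation}

Only individual summands remain to be estimated. By (i) and Lemma~\ref{lem:bd}, applied conditionally on $Z_i$,
\[
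\|h_i\|_{2p}\le2\|g_i(Z)\|_{2p}\le2M+\beta\sqrt{2pn}.
\]
Choose $\lambda$ by $1/\lambda=4n\beta+2M\sqrt{n/p}$. Then $\lambda\|h_i\|_{2p}\le\sqrt{p/n}$, so $\lambda^2\|V\|_p\le\sum_i\lambda^2\|h_i\|_{2p}^2\le p$. By \eqref{eq:moment},
\[
\|T\|_p\le\frac{3p}{2\lambda}=6pn\beta+3M\sqrt{pn}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:implies}
Theorem~\ref{thm:main} contains \eqref{eq:bkz}. This is immediate for $n\ge2$, and for $n=1$ condition (i) says that $|g_1|\le M$ almost surely. To recover \eqref{eq:nn} as well, apply the theorem with $M=0$ to the functions $g_i-\E[g_i\mid Z_i]$, and apply Lemma~\ref{lem:bd} to the centered sum $\sum_i\E[g_i\mid Z_i]$, which has bounded differences $2M$. The result is
\[
\Bigl\|\sum_{i=1}^n g_i(Z)\Bigr\|_p\le6pn\beta+M\sqrt{pn}.
\]
\end{remark}

\begin{remark}\label{rem:credit}
The closest earlier argument is that of \citet{NN26a}, and three of its ideas reappear here. The first is to pass to the cube by means of a second sample, a classical device that also underlies the framework of \citet{SZ20}. The second is to control the sum through a product over the coordinates together with a sum of squares. Indeed, $e^f/\cosh f=1+\tanh f$, so Lemma~\ref{lem:cube} is a relative of their bound on $\E\prod_i(1+\varepsilon_ia_i(\varepsilon))$ for random signs $\varepsilon_i$. The third is to group pairs of vertices by distance: the series in \eqref{eq:rows} also arises in their count of pairs of fixed points. The step \eqref{eq:bessel} is the usual proof of the Bessel inequality for almost orthogonal vectors \citep{Bom71}. The form of \eqref{eq:selfnorm} is familiar from conditionally symmetric martingales \citep{dlP99}. What we add is the family $(v_x)$ and the direct route from Lemma~\ref{lem:cube} to the theorem.
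\end{remark}

\subsection{Application to Stable Algorithms}

For completeness we derive the generalization bound, using the reduction of \citet[Lemma~7]{BKZ20}.

\begin{corollary}
Let the algorithm satisfy \eqref{eq:stable} and let $0\le\ell\le L$. For $\delta\in(0,1)$ put $p=\max\{2,\log(1/\delta)\}$. Then, with probability at least $1-\delta$,
\[
n|R(A_S)-\Remp(A_S)|\le e\bigl(13pn\gamma+3L\sqrt{pn}\bigr).
\]
\end{corollary}

\begin{proof}
Let $S^i$ be $S$ with $Z_i$ replaced by an independent copy $Z_i'$, and define
\[
g_i(S)=\E_{Z_i'}\bigl[R(A_{S^i})-\ell(A_{S^i}(X_i),Y_i)\bigr].
\]
Both terms in the bracket lie in $[0,L]$, so (i) holds with $M=L$. Averaging over $Z_i$ turns the second term into the first, which gives (ii). By \eqref{eq:stable}, each term moves by at most $\gamma$ if some $Z_j$ with $j\ne i$ is changed, and also if $S^i$ is replaced by $S$. Thus (iii) holds with $\beta=2\gamma$, and $\sum_ig_i$ is within $2n\gamma$ of $\Delta=n(R(A_S)-\Remp(A_S))$. Theorem~\ref{thm:main} gives $\|\Delta\|_p\le13pn\gamma+3L\sqrt{pn}$. By Markov's inequality, $|\Delta|>e\|\Delta\|_p$ has probability at most $e^{-p}\le\delta$.
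\end{proof}

\section{Discussions}\label{sec:discussion}

\paragraph{Comparison with the Dyadic Proof}
The proof of \eqref{eq:bkz} tracks a conditional expectation of every $g_i$ at every level of a partition. It also needs the Marcinkiewicz--Zygmund inequality with a constant of order $\sqrt p$, applied under a different conditioning in each block. The proof above has no partition and does not use that inequality. The nearest analogue of a scale is the distance $k$ in \eqref{eq:rows}. Every dyadic level costs the same amount, whereas distance $k$ costs $(e/4)^k$, and this is why no logarithm appears.

\paragraph{Comparison with the Fixed Point Proof}
The product estimate of \citet{NN26a} requires uniformly small functions, and so does their comparison of the product with an exponential. They obtain this smallness by centering, first on the original space and again on the cube. The second centering leaves an error term, which takes two more moment estimates to control. Their sum of squares is treated by the Poincar\'e inequality, a concentration bound and an integration of tails. None of these steps occurs above. The hypothesis of Lemma~\ref{lem:cube} involves only differences of the $g_i$, and we estimate $V$ after returning to the original space, where the triangle inequality suffices. The auxiliary random map and its factorial moment are replaced by \eqref{eq:bessel}.

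\paragraph{Sharpness}
By Proposition~9 of \citet{BKZ20}, the order $pn\beta+M\sqrt{pn}$ is attained for $\kappa\le p\le n$, where $\kappa$ is an absolute constant. Their quadratic example also shows that Lemma~\ref{lem:cube} needs a smallness assumption. Take $f_i(x)=\frac1nx_i\sum_{j\ne i}x_j$, so that $|f_i(x)+f_i(y)|\le2d(x,y)/n$ whenever $x_i\ne y_i$. With $G=n^{-1/2}\sum_jx_j$ we have $\sum_if_i=G^2-1$ and $\sum_if_i^2\le G^2+1$. Hence $N\ge e^{-3/2}\,\E e^{G^2/2}$ for uniformly distributed $x$, and this tends to infinity with $n$ by the central limit theorem and Fatou's lemma.

\section{Open Questions}

Our argument covers real-valued functions with a common sensitivity $\beta$. \citet{NN26b} allow values in a Hilbert space and replace $n\beta$ by the Frobenius norm of a matrix of sensitivities. We do not recover that generality, and it would be interesting to know whether almost orthogonality can reach it.

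One may also ask for the range of constants $c$ for which the hypothesis $|f_i(x)+f_i(y)|\le c\,d(x,y)/n$ in Lemma~\ref{lem:cube} keeps $N$ bounded uniformly in $n$. Our proof works for every $c<2/e$, and the example above rules out $c=2$.

\end{document}
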